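# SHARP EUCLIDEAN THRESHOLDS FOR DENSE AND SPARSE ASYNCHRONOUS BLOCK ITERATIONS WITH ORDERED ATOMIC READS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous iterations of a map $G$ on $L$ blocks are studied under two assumptions: each update reads the whole vector at one instant, and successive updates of a block never return to an older vector. The delays may be unbounded and $G$ may be nonlinear. We ask how large the Euclidean Lipschitz constant of $G$ may be if all such iterations are to converge, and prove that the threshold is $(\pi/2+o(1))/\ln L$. If each block of $G$ depends on at most $d$ blocks, the threshold has order $\max\{d^{-1/2},1/\ln L\}$. It equals $d^{-1/2}$ for $d\le\log_2L$, and it is again $(\pi/2+o(1))/\ln L$ when $d/\ln^2L\to\infty$. Under the two assumptions we obtain a local convergence condition for Lazăr's asynchronous block Newton method whose leading constant cannot be improved.

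**Keywords:** asynchronous iterations, Newton methods, Gauss–Seidel method, square variation

*Mathematics Subject Classification.* 65H10, 65Y05, 65F10.

## 1. Introduction

Let $F:\Omega\to\mathbf R^n$, with $\Omega\subseteq\mathbf R^n$ open, and suppose that the system

$$F(x)=0\tag{1}$$

is split into $L\ge2$ blocks, each handled by its own processor. Lazăr [12], in a setting close to that of Xu [21], proved that the asynchronous block Newton method converges locally to a solution $x^*$ if

$$\rho(|H|)<1,\tag{2}$$

where $H$ is the block Jacobi matrix of $F'(x^*)$.

For linear systems with scalar blocks and unrestricted delays, (2) is also necessary [6, 18]. In terms of the Euclidean norm, the classical theory gives the sufficient condition $\|H\|<L^{-1/2}$; see [4, Corollary 1] for a nonlinear form. The published results known to us that allow larger Euclidean Lipschitz constants for general maps use random choices of blocks, bounded delays, or step sizes adapted to the delays [2, 8, 19].

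The method is described twice in [12]: as a shared memory program, and as a recurrence with arbitrary delays. If the read instruction is atomic, the program generates only some of these recurrences. We ask how far the convergence condition can then be relaxed.

Let $q(L,d)$ be the threshold on the Euclidean Lipschitz constant for the *ordered* schedules of Section 2, when each block of the iteration map depends on at most $d$ blocks. We prove that

$$q(L,d)=\begin{cases}d^{-1/2}&\text{if }d\le\log_2L,\\ \Theta(\max\{d^{-1/2},1/\ln L\})&\text{for all }1\le d\le L,\\ (\pi/2+o(1))/\ln L&\text{if }d/\ln^2L\to\infty.\end{cases}$$

All three upper bounds come from the cyclic Gauss–Seidel method on linear systems. In the dense case, therefore, nonlinearity, arbitrary update orders and unbounded ordered delays together leave even the leading constant unchanged. For a Lipschitz constant $q$ in the range of our convergence theorem, we also show that the worst convergence factor per macro-iteration is $(2/\pi+o(1))\,q\ln L$. Finally, the dense threshold is asymptotically no larger for symmetric positive definite systems.

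The closest earlier work concerns a single fixed order. Triangular truncation has norm of order $\ln L$ [11], with sharp constants found in [1, 14], and Oswald [16] used it in the worst-case analysis of SOR. Our dense example is the Hilbert matrix familiar from that theory. The convergence proof uses an endpoint form of Young's inequality [22] and chaining as in the variational Rademacher–Menshov inequality of Lewko and Lewko [13]. Measuring a sequence by its jumps of each size is an idea from [17, 15]. The sparse examples use a skew signing of the hypercube, as in [20, 10], and random sampling of the Hilbert kernel, in the spirit of [5].

Section 2 describes the models. Section 3 proves convergence, after the inequalities needed for it. Section 4 gives the examples and the theorem on $q(L,d)$.

## 2. Asynchronous Block Iterations

Write $x=(x_1,\dots,x_L)$ and $F=(F_1,\dots,F_L)$, with blocks of arbitrary dimensions. Let $D(x)$ be the block diagonal part of $F'(x)$. The block Newton map and the block Jacobi matrix are

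$$G(x)=x-D(x)^{-1}F(x),\qquad H=I-D(x^*)^{-1}F'(x^*).\tag{3}$$

Unless (3) is mentioned, $G=(G_1,\dots,G_L)$ is an arbitrary map of $\mathbf R^n$ into itself. Vector norms are Euclidean and matrix norms are spectral. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1. Computational Model

In Algorithm 1 of [12], processor $i$ repeatedly reads $x$ from common memory, computes $G_i(x)$ and overwrites $x_i$. It never waits for another processor. We add an assumption not made in [12]: a read returns the contents of the memory at a single instant. Any number of writes by other processors may occur between a read and the corresponding write.

### 2.2. Mathematical Model

A *schedule* consists of sets $I^k\subseteq\{1,\dots,L\}$ and integers $0\le s(k)\le k$, for $k=0,1,\dots$. We require that $s(k)\to\infty$ and that each $i$ belongs to infinitely many $I^k$. The iteration is

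$$x_i^{k+1}=\begin{cases}G_i(x^{s(k)})&\text{for }i\in I^k,\\ x_i^k&\text{for }i\notin I^k.\end{cases}\tag{4}$$

The schedule is *ordered* if

$$k<k'\ \text{ and }\ I^k\cap I^{k'}\neq\emptyset\quad\Longrightarrow\quad s(k)\le s(k').\tag{5}$$

The program of Section 2.1 satisfies (5) with the stronger conclusion $k<s(k')$. We call such schedules *shared memory schedules*. Cyclic Gauss–Seidel, in which $s(k)=k$ and the blocks are updated one at a time in their natural order, is an example.

As in [7, 12], progress is counted in *macro-iterations*. These are given by any sequence $0=k_0<k_1<\cdots$ such that, for every $l$, each block is updated at some step $k$ with $k_l\le s(k)\le k<k_{l+1}$.

For $1\le d\le L$, let $q(L,d)$ be the supremum of the numbers $q$ with the following property. Whenever $G$ is $q$-Lipschitz and each $G_i$ depends on at most $d$ blocks, (4) converges for every ordered schedule and every $x^0$. The dense case is $d=L$.

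## 3. Convergence

Under (5), the history of block $i$ is obtained from the sequence $G_i(x^k)$ by a nondecreasing change of time. We construct a functional on sequences that no such change can increase, and estimate the effect of $G$ on it.

### 3.1. Square Variation

A *path* is a map $f$ from a finite interval of integers to a Euclidean space. A *family* is a possibly empty list of pairs $(s_a,t_a)$ in this interval with $s_1<t_1\le s_2<t_2\le\cdots$. Its *increments* are the numbers $\|f(t_a)-f(s_a)\|$. For $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$, put

$$V_\varphi(f)=\max_{\text{families}}\ \sum_a\varphi(\|f(t_a)-f(s_a)\|).$$

We write $V(f)$ when $\varphi(u)=u^2$, and we write $\Delta f(u)=f(u+1)-f(u)$.

**Lemma 3.1.** *Let $c,g$ be paths on $\{0,\dots,m\}$, $m\ge1$, with values in the same space. Then*

$$\Big|\sum_{u=0}^{m-1}\langle c(u),\Delta g(u)\rangle\Big|\le\Big[\Big(\frac{\ln m}{\pi}+C\Big)\sqrt{V(c)}+\max_u\|c(u)\|\Big]\sqrt{V(g)}.$$

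*Proof.* The Fourier series of $|\sin(\xi/2)|$ gives

$$|e^{i\xi}-1|=\frac1\pi\sum_{h\ge1}\frac{|e^{ih\xi}-1|^2}{h^2-1/4}.$$

Hence, for finitely supported $f$ on $\mathbf Z$,

$$\mathcal E(f):=\frac1{2\pi}\int_{-\pi}^{\pi}|e^{i\xi}-1|\,\|\hat f(\xi)\|^2d\xi=\frac1\pi\sum_{h\ge1}\frac{\sum_u\|f(u+h)-f(u)\|^2}{h^2-1/4}.\tag{6}$$

Now let $f$ be $c$ or $g$, and let $f^\circ$ be the affine function that agrees with $f$ at $0$ and $m$. Extend both to $\mathbf Z$ by their end values and put $\tilde f=f-f^\circ$. Then $\tilde f$ vanishes outside $\{1,\dots,m-1\}$, and $\|\tilde f(u)\|^2\le V(f)$.

Splitting $u$ into residue classes modulo $h$ gives $\sum_u\|f(u+h)-f(u)\|^2\le hV(f)$. The same sum for $f^\circ$ is at most $h^2\sum_u\|\Delta f^\circ(u)\|^2\le h^2V(f)/m$. The sum for $\tilde f$ is therefore at most $h(1+3\sqrt{h/m})V(f)$ when $h\le m$. When $h>m$ it is at most $2mV(f)$. By (6),

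$$\mathcal E(\tilde f)\le\Big(\frac{\ln m}\pi+C\Big)V(f).$$

Finally,

$$\sum\langle c,\Delta g\rangle=\sum\langle\tilde c,\Delta\tilde g\rangle+\sum\langle c^\circ,\Delta\tilde g\rangle+\sum\langle c,\Delta g^\circ\rangle .$$

In absolute value, the first term is at most $\sqrt{\mathcal E(\tilde c)\mathcal E(\tilde g)}$, by Parseval and Cauchy–Schwarz. The second is at most $\sqrt{V(c)V(g)}$, by summation by parts. The third is at most $\max\|c\|\sqrt{V(g)}$. □

For a path $g$ on $\{0,\dots,m\}$ with $g(0)=0$, define $v(g)\ge0$ by

$$v(g)^2=\max_{p\ge1,\ t_1\le\dots\le t_p}\Big(2\|g(t_1)\|^2+\sum_{a<p}\|g(t_{a+1})-g(t_a)\|^2+2\|g(t_p)\|^2\Big).\tag{7}$$

Taking $p=1$ shows that $\|g(t)\|\le v(g)/2$.

**Lemma 3.2.** *Let $g$ be a path on $\{0,\dots,m\}$, $m\ge1$, with $g(0)=0$, split into any number of blocks $g_i$. Then*

$$\sum_iv(g_i)^2\le\Big(\frac2\pi\ln m+C\Big)^2V(g).$$

*Proof.* For each $i$ take points attaining the maximum in (7) for $g_i$, and put

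$$c_i(u)=\begin{cases}2g_i(t_1)&u<t_1,\\ g_i(t_{a+1})-g_i(t_a)&t_a\le u<t_{a+1},\\ -2g_i(t_p)&u\ge t_p.\end{cases}$$

Let $c=(c_i)$ and $w=(\sum_iv(g_i)^2)^{1/2}$. Telescoping gives

$$w^2=\sum_{u=0}^{m-1}\langle c(u),\Delta g(u)\rangle-\langle c(m),g(m)\rangle.$$

In any family, consider the pairs whose ends lie in different pieces of the definition of $c_i$. Each piece contains at most one left end and one right end of such pairs. The first piece contains no right end, and the last contains no left end. From $\|z-z'\|^2\le2\|z\|^2+2\|z'\|^2$ we get $V(c_i)\le4v(g_i)^2$.

Thus $V(c)\le4w^2$. Also $\max\|c\|\le2w$ and $\|g(m)\|\le\sqrt{V(g)}$. Lemma 3.1 now gives $w^2\le(\frac2\pi\ln m+C)\,w\sqrt{V(g)}$. □

### 3.2. An Estimate Independent of the Length of the Path

The factor in Lemma 3.2 depends on the number of time steps, whereas we need one that depends only on the number of blocks. Fix an integer $N\ge3$, and put $\ell=\ln N$ and $R=\exp(\ell^{2/3})$. Write $V_\lambda$ for $V_\varphi$ with $\varphi(u)=u^2\mathbf 1\{\lambda<u\le R\lambda\}$, and define

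$$\Psi(f)=\frac1{\ln R}\int_0^\infty V_\lambda(f)\,\frac{d\lambda}\lambda .$$

For every $u>0$,

$$\frac1{\ln R}\int_0^\infty\mathbf 1\{\lambda<u\le R\lambda\}\frac{d\lambda}{\lambda}=1.\tag{8}$$

The following properties follow directly from the definition and (8).

**(P1)** $\Psi(af)=a^2\Psi(f)$ for $a\ge0$.

**(P2)** $\Psi(f\circ\tau)\le\Psi(f)$ for every nondecreasing map $\tau$ into the domain of $f$.

**(P3)** $\|f(t)-f(s)\|^2\le\Psi(f)$ for all $s,t$. If $f$ has a single jump, of size $M$, then $\Psi(f)=M^2$.

**Proposition 3.3.** *Let $x,y$ be paths on the same interval, each split into at most $N$ blocks. Suppose that $\|y(t)-y(s)\|\le\|x(t)-x(s)\|$ for all $s,t$. Then*

$$\sum_i\Psi(y_i)\le\Big(\frac2\pi\ell+C\ell^{2/3}\Big)^2\sum_j\Psi(x_j).$$

*Proof.* Put $X=\sum_j\Psi(x_j)$ and

$$\beta=\exp(\ell^{1/3}),\quad B=\lceil2\beta^2\rceil,\quad\delta=\frac1{4\ell},\quad K=5+\Big\lceil\log_\beta\frac{R\sqrt N}{\delta}\Big\rceil.$$

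Note that $\beta>2$ and $\delta<1/4$. We construct nested partitions of the time interval, bound the variation of $x$ within their cells, and then recover $y$ from its variation within the cells.

*First part: the partitions.* We define partitions $\mathcal P_n$, $n\in\mathbf Z$, into intervals called cells. For all sufficiently negative $n$, the cells are the maximal intervals on which $x$ is constant.

To obtain $\mathcal P_n$, group the cells of $\mathcal P_{n-1}$ from left to right. A cell starts a new group if the current group already has $B$ cells, or if the values of $x$ at the first point of the cell and at the first point of the group differ by more than $\beta^n$. Otherwise it joins the current group. This rule is consistent with the definition for very negative $n$.

Let $\pi_nt$ be the first point of the cell of $\mathcal P_n$ containing $t$. Then $\|x(\pi_{n-1}t)-x(\pi_nt)\|\le\beta^n$, and so

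$$\|x(t)-x(\pi_nt)\|\le2\beta^n.\tag{9}$$

Let $\kappa_n=|\mathcal P_n|-1$, and let $\nu_n$ be the largest number of increments of $x$ exceeding $\beta^n$ in one family. Each group except the last is closed for one of the two stated reasons, so $\kappa_n\le\kappa_{n-1}/B+\nu_n$. In particular $\kappa_n=0$ for large $n$, and $Z=\sum_n\kappa_n\beta^{2n}$ is finite. Since $\beta^2/B\le1/2$,

$$Z\le2\sum_n\nu_n\beta^{2n}.\tag{10}$$

For $Q\in\mathcal P_n$, let $p_0<\dots<p_m$ be the first points of its subcells in $\mathcal P_{n-1}$, so that $m<B$. For a path $f$, put $f^Q(u)=f(p_u)-f(p_0)$. Below, $\sum_Q$ runs over the cells of all levels, and cells of different levels are regarded as distinct. Only finitely many cells have $m\ge1$.

*Second part: the variation of $x$.* Put

$$\varphi_n(u)=\min\{u,2\beta^n\}^2\,\mathbf 1\{u>\delta\beta^{n-1}/\sqrt N\},\qquad E_n=\sum_jV_{\varphi_n}(x_j).$$

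If $\lambda<u\le R\lambda$, then $\varphi_n(u)\le w_n(\lambda)u^2$, where

$$w_n(\lambda)=\min\{1,2\beta^n/\lambda\}^2\,\mathbf 1\{\delta\beta^{n-1}/\sqrt N<R\lambda\}.$$

By (8), $V_{\varphi_n}(f)\le(\ln R)^{-1}\int w_n(\lambda)V_\lambda(f)\,d\lambda/\lambda$.

In $\sum_nw_n(\lambda)$, the indices with $2\beta^n<\lambda$ contribute at most $4/3$. At most $3+\log_\beta(R\sqrt N/\delta)$ other indices contribute, each at most $1$. Hence $\sum_nw_n(\lambda)\le K$, and

$$\sum_nE_n\le KX.\tag{11}$$

Consider an increment $u$ of $x$, and let $u_j$ be the corresponding increments of the blocks, so that $u^2=\sum_ju_j^2$. The blocks with $u_j\le\delta\beta^{n-1}/\sqrt N$ contribute at most $\delta^2\beta^{2n-2}$ to this sum. Therefore

$$\min\{u,2\beta^n\}^2\le\sum_j\varphi_n(u_j)+\delta^2\beta^{2n-2}.\tag{12}$$

Applying (12) to increments exceeding $\beta^n$ gives $\nu_n\beta^{2n}\le2E_n$. By (10) and (11),

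$$Z\le4KX.\tag{13}$$

For $Q\in\mathcal P_n$, every increment of $x^Q$ is at most $2\beta^n$. Optimal families for the paths $x^Q$, $Q\in\mathcal P_n$, combine into one family for $x$ with at most $\kappa_{n-1}$ pairs. So (12) gives $\sum_{Q\in\mathcal P_n}V(x^Q)\le E_n+\delta^2\kappa_{n-1}\beta^{2n-2}$. Summing over $n$, we obtain $\sum_QV(x^Q)\le(1+4\delta^2)KX$.

Put $v_{i,Q}=v(y_i^Q)$. Since $V(y^Q)\le V(x^Q)$, Lemma 3.2 gives

$$\sum_i\sum_Qv_{i,Q}^2\le\gamma^2(1+4\delta^2)KX,\qquad\gamma=\frac2\pi\ln B+C.\tag{14}$$

*Third part: the variation of $y$.* Fix $i$ and $\lambda$. Let $a=a(\lambda)$ be the largest integer with $4\beta^a\le\delta\lambda$. For $a<n\le a+K$, put

$$g_n(t)=y_i(\pi_{n-1}t)-y_i(\pi_nt).$$

On a cell $Q\in\mathcal P_n$, the function $g_n$ is constant on each subcell and takes the values of $y_i^Q$ in order. In particular $\|g_n\|\le v_{i,Q}/2$ on $Q$. Let $g'_n$ be zero on the cells $Q\in\mathcal P_n$ with $v_{i,Q}\le\delta\lambda/K$, and equal to $g_n$ elsewhere.

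Take a family whose increments for $y_i$ all lie in $(\lambda,R\lambda]$. At most $\kappa_{a+K}$ of its pairs have their ends in different cells of $\mathcal P_{a+K}$. Let $(s,t)$ be any other pair, with increment $u$. Then

$$y_i(\pi_at)-y_i(\pi_as)=\sum_{n=a+1}^{a+K}\big(g_n(t)-g_n(s)\big).$$

By (9), the left side differs from $y_i(t)-y_i(s)$ by at most $4\beta^a\le\delta\lambda$. Replacing each $g_n$ by $g_n'$ changes the right side by at most $\delta\lambda$. Hence $(1-2\delta)u\le\sum_n\|g_n'(t)-g_n'(s)\|$. Since $u\le R\lambda$, this remains true when each summand is truncated at $R\lambda$. By Cauchy–Schwarz,

$$(1-2\delta)^2u^2\le K\sum_{n=a+1}^{a+K}\min\{\|g'_n(t)-g'_n(s)\|^2,R^2\lambda^2\}.\tag{15}$$

We sum (15) over these pairs and charge the terms of level $n$ to the cells of $\mathcal P_n$. If $s$ and $t$ lie in one cell, that cell receives the term. Otherwise the term is at most

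$$\min\{2\|g_n'(s)\|^2,R^2\lambda^2\}+\min\{2\|g_n'(t)\|^2,R^2\lambda^2\},$$

and the cells of $s$ and $t$ receive the respective summands.

A cell $Q$ receives, in time order, at most one charge from a pair entering it, at most $B-1$ nonzero charges from pairs inside it, and at most one from a pair leaving it. The total is thus at most $(B+1)R^2\lambda^2$. By (7), it is also at most $v_{i,Q}^2$. It is zero if $v_{i,Q}\le\delta\lambda/K$. Consequently

$$V_\lambda(y_i)\le R^2\lambda^2\kappa_{a(\lambda)+K}+\frac K{(1-2\delta)^2}\sum_Q\min\{v_{i,Q}^2,(B+1)R^2\lambda^2\}\,\mathbf 1\Big\{\lambda<\frac{Kv_{i,Q}}\delta\Big\}.\tag{16}$$

Integrate (16) against $d\lambda/\lambda$ and sum over $i$. If $a(\lambda)=a$, then $\lambda<4\beta^{a+1}/\delta$. The first term therefore contributes at most

$$8NR^2\delta^{-2}\sum_a\beta^{2a+2}\kappa_{a+K}=8NR^2\delta^{-2}\beta^{2-2K}Z\le Z.$$

The summand belonging to $Q$ has integral $v_{i,Q}^2(1+\eta)\ln R$, where

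$$\eta=\frac{1/2+\ln(K\sqrt{B+1}/\delta)}{\ln R}.$$

With (13) and (14), this gives

$$\sum_i\Psi(y_i)\le\Big[\frac{4K}{\ln R}+\frac{(1+\eta)(1+4\delta^2)}{(1-2\delta)^2}(\gamma K)^2\Big]X.$$

Finally, $K=\frac12\ell^{2/3}+O(\ell^{1/3})$, $\gamma=\frac4\pi\ell^{1/3}+O(1)$ and $\eta=O(\ell^{-1/3})$. The bracket is therefore $(2\ell/\pi)^2(1+O(\ell^{-1/3}))$. □

### 3.3. Asynchronous Iterations and Newton's Method

From now on $N=L+1$. Put

$$\Lambda_L=\frac2\pi\ln L+C_0(\ln L)^{2/3}.$$

The absolute constant $C_0$ is chosen so that, for all $L\ge2$, we have $\Lambda_L\ge1$ and Proposition 3.3 holds with the factor $\Lambda_L^2$.

**Theorem 3.4.** *Let $G$ be $q$-Lipschitz with $r:=q\Lambda_L<1$, and let $x^*$ be its fixed point. For every ordered schedule and every $x^0$,*

$$\|x^k-x^*\|\le\frac{2\Lambda_L}{1-r}\,r^l\,\|x^0-x^*\|\qquad\text{for all }l\ge0,\ k\ge k_l.\tag{17}$$

*Proof.* Put $y(k)=G(x^k)$ for $k\ge0$, and $y(-1)=x^0$. Let $\tau_i(k)=s(k')$, where $k'$ is the last step before $k$ with $i\in I^{k'}$. If there is no such step, let $\tau_i(k)=-1$. Then

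$$x_i^k=y_i(\tau_i(k)).\tag{18}$$

By (5), $\tau_i$ is nondecreasing. Moreover $\tau_i(k)<k$, and $\tau_i(k)\ge k_l$ whenever $k\ge k_{l+1}$.

Fix a horizon $T$. For $k_l\le T$, let $X_l$ be the sum over $i$ of $\Psi$ applied to the path $(x_i^k)_{k_l\le k\le T}$. These numbers are finite.

*First part.* We bound $X_0$ independently of $T$. Put

$$\bar q=\sqrt{\frac{q^2+\Lambda_L^{-2}}2},\qquad M=\frac{\|G(x^0)-x^0\|}{\sqrt{\bar q^2-q^2}}.$$

Define a path on $\{-1,\dots,T\}$ with one additional scalar block by $\bar x(-1)=(x^0,M)$ and $\bar x(k)=(x^k,0)$ for $k\ge0$. By Cauchy–Schwarz, for $k\ge 0$,

$$\|y(k)-y(-1)\|\le q\|x^k-x^0\|+\sqrt{\bar q^2-q^2}\,M\le\bar q\,\|\bar x(k)-\bar x(-1)\|.$$

Thus Proposition 3.3 applies to $\bar q\bar x$ and $y$. By (18) and (P1)–(P3),

$$X_0\le\sum_i\Psi(y_i)\le\frac{1+r^2}2\,(X_0+M^2).$$

We have $\bar q^2-q^2=(1-r^2)/(2\Lambda_L^2)$ and $\|G(x^0)-x^0\|\le(1+r)\|x^0-x^*\|$. Hence

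$$X_0\le\frac{2M^2}{1-r^2}\le\frac{4\Lambda_L^2}{(1-r)^2}\|x^0-x^*\|^2.$$

*Second part.* The map $\tau_i$ sends $\{k_{l+1},\dots,T\}$ into $\{k_l,\dots,T\}$. Applying Proposition 3.3 to $qx$ and $y$ on the latter interval, and using (18) and (P2), we get $X_{l+1}\le r^2X_l$. By (P3),

$$\|x^k-x^T\|^2\le X_l\le r^{2l}X_0\qquad(k_l\le k\le T).$$

So $(x^k)$ is a Cauchy sequence. Its limit is a fixed point, by (18) and $\tau_i(k)\to\infty$. Letting $T\to\infty$ gives (17). □

**Theorem 3.5.** *Let $F(x^*)=0$, let $F'$ be Lipschitz continuous near $x^*$, and let $D(x^*)$ be nonsingular. Suppose that $\Lambda_L\|H\|<r<1$. Then there is a neighbourhood of $x^*$ such that, for every $x^0$ in it and every ordered schedule, the block Newton iteration (3), (4) is well defined and satisfies (17).*

*Proof.* For $x,z$ in the closed ball of small radius $\varepsilon$ about $x^*$,

$$G(x)-G(z)=x-z-D(x)^{-1}\big(F(x)-F(z)\big)-\big(D(x)^{-1}-D(z)^{-1}\big)F(z).$$

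On this ball $D^{-1}$ is Lipschitz, $F(z)=O(\varepsilon)$, and $F(x)-F(z)=F'(x^*)(x-z)+O(\varepsilon\|x-z\|)$. So $G$ has Lipschitz constant at most $\|H\|+O(\varepsilon)$ there. Choose $\varepsilon$ so that this is at most $r/\Lambda_L$.

Apply Theorem 3.4 to $G\circ P$, where $P$ is the metric projection onto the ball. If $\|x^0-x^*\|\le(1-r)\varepsilon/(2\Lambda_L)$, then (17) keeps all iterates in the ball, so they are the Newton iterates. □

**Remarks.** (a) Each block may carry its own inner product. Thus $\|H\|$ may be replaced by $\|UHU^{-1}\|$ for any nonsingular block diagonal $U$, with (17) in the corresponding norm.

(b) Let $W$ be a Hadamard matrix of order $m$, let $L=2m$, and put

$$H=\frac1{2\Lambda_L\sqrt m}\begin{pmatrix}0&W\\W^T&0\end{pmatrix}.$$

Theorem 3.5 applies, although $\rho(|H|)$ has order $\sqrt L/\ln L$. On the other hand, (2) covers symmetric nonnegative matrices of any norm below $1$. Neither condition contains the other.

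## 4. Sharpness

All examples have scalar blocks and $F(x)=(I-H)x$, where $H$ has zero diagonal and $I-H$ is nonsingular. The Newton map is then $G(x)=Hx$. By homogeneity, each failure of convergence occurs from starting points arbitrarily close to $x^*=0$.

### 4.1. Gauss–Seidel Examples

Call a nonzero skew-symmetric matrix $S$ *oriented* if $S_{ij}\ge0$ for all $i>j$.

**Lemma 4.1.** *Let $S$ be oriented and $H=S/\rho(|S|)$. Then cyclic Gauss–Seidel has a nonconstant periodic orbit. Hence, if $S$ has order at most $L$ and at most $d$ nonzero entries in each row,*

$$q(L,d)\le\|S\|/\rho(|S|).$$

*Proof.* Pad $S$ with zeros to order $L$. Start from a nonzero $z\ge0$ with $|H|z=z$. If the components before $i$ have changed sign, component $i$ becomes

$$\sum_{j<i}|H_{ij}|(-z_j)+\sum_{j>i}(-|H_{ij}|)z_j=-z_i .$$

So one sweep sends $z$ to $-z$, and the next sends it back. □

Let $A_L$ be the matrix of order $L$ with zero diagonal and entries $1/(i-j)$ elsewhere. It is oriented, and

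$$\|A_L\|\le\pi,\qquad\rho(|A_L|)\ge\frac1L\sum_{i\ne j}\frac1{|i-j|}\ge2(\ln L-1).\tag{19}$$

The first bound is Hilbert's inequality [9], and the second is a Rayleigh quotient bound. Thus $q(L,L)\le\pi/(2\ln L-2)$ for $L\ge3$. The next two lemmas give sparse examples.

**Lemma 4.2.** *For every $d\ge1$ there is an oriented matrix $S_d$ of order $2^d$, with $d$ nonzero entries in each row, such that $\|S_d\|=\sqrt d$ and $\rho(|S_d|)=d$.*

*Proof.* Let $J_d$ be the permutation matrix that reverses $2^d$ coordinates. Put

$$S_0=(0),\qquad S_{d+1}=\begin{pmatrix}S_d&-J_d\\J_d&S_d\end{pmatrix}.$$

For $d\ge1$ the matrix $S_d$ is oriented, and each row has exactly $d$ nonzero entries, all equal to $\pm1$. So $\rho(|S_d|)=d$. Since $J_{d+1}=\begin{pmatrix}0&J_d\\J_d&0\end{pmatrix}$, induction gives $J_dS_dJ_d=-S_d$. Hence $S_{d+1}^2=\operatorname{diag}(S_d^2-I,\,S_d^2-I)$, and $S_d^TS_d=-S_d^2=dI$. □

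We use the following consequence of [3, Corollary 3.12 and Remark 3.13]. Let $Y$ be a symmetric random matrix of order $m\ge2$ whose entries on and above the diagonal are independent, centred and bounded by $1$ in absolute value. If $\sum_j\mathbf EY_{ij}^2\le\sigma^2$ for all $i$, then

$$\mathbf E\|Y\|\le C(\sigma+\sqrt{\ln m}).\tag{20}$$

**Lemma 4.3.** *For all sufficiently large $L$ and $\log_2L<d\le L$, there is an oriented matrix $S$ of order $L$, with at most $d$ nonzero entries in each row, such that*

$$\frac{\|S\|}{\rho(|S|)}\le\frac\pi{2\ln L}+C\Big(\frac1{\sqrt d}+\frac1{\ln^2L}\Big).$$

*Proof.* Let $a=d/(12(1+\ln L))$. For $0<i-j\le a$, put $S_{ij}=a/(i-j)$. For $i-j>a$, let $S_{ij}$ be $1$ with probability $a/(i-j)$ and $0$ otherwise, independently. Complete $S$ skew-symmetrically. Then $\mathbf ES=aA_L$.

The number of nonzero entries in a row is a sum of independent indicators with mean at most $2a(1+\ln L)=d/6$. It reaches $d$ with probability at most $(d/6)^d/d!\le(e/6)^d$. Since $L<2^d$, the probability that this happens in some row is at most $(e/3)^d$, which is below $1/4$ for large $L$.

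Let $U$ be the strictly lower triangular part of $S-\mathbf ES$. Apply (20) to $\begin{pmatrix}0&U\\U^T&0\end{pmatrix}$ with $\sigma^2=d$. Since $d>\log_2L$, we get $\mathbf E\|U\|\le C\sqrt d$. By Markov's inequality and (19), with probability at least $1/2$,

$$\|S\|\le\pi a+C\sqrt d .$$

The average row sum of $|S|$ is a lower bound for $\rho(|S|)$. Its mean is at least $2a(\ln L-1)$, and its variance is at most $d/(3L)\le1/3$. By Chebyshev's inequality, with probability at least $11/12$,

$$\rho(|S|)\ge2a(\ln L-1)-2=2a\ln L\,\big(1-O(1/\ln L)\big).$$

All three properties hold together with positive probability. Divide the last two bounds and use that $a\ln L$ has order $d$. □

### 4.2. The Threshold

We can now prove the main result.

**Theorem 4.4.** *For all $L\ge2$ and $1\le d\le L$,*

$$\max\Big\{\frac1{\sqrt d},\frac1{\Lambda_L}\Big\}\le q(L,d)\le\frac\pi{2\ln L}+C\Big(\frac1{\sqrt d}+\frac1{\ln^2L}\Big).\tag{21}$$

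*Moreover:*

*(a) $q(L,d)=d^{-1/2}$ if $d\le\log_2L$;*

*(b) $q(L,d)=\Theta(\max\{d^{-1/2},1/\ln L\})$, with absolute constants;*

*(c) $q(L,d)\ln L\to\pi/2$ if $L\to\infty$ and $d/\ln^2L\to\infty$.*

*The same statements hold if the definition of $q(L,d)$ is restricted to shared memory schedules, or even to cyclic Gauss–Seidel on linear systems with scalar blocks.*

*Proof.* Theorem 3.4 gives $q(L,d)\ge1/\Lambda_L$.

The bound $q(L,d)\ge d^{-1/2}$ is the classical maximum norm argument [7]. Let $q\sqrt d<1$ and $e(x)=\max_j\|x_j-x_j^*\|$. The blocks on which $G_i$ does not depend may be replaced by those of $x^*$, so $\|G_i(x)-x_i^*\|\le q\sqrt d\,e(x)$. By (18) and induction, first on $k$ and then on $l$, we get $e(x^k)\le(q\sqrt d)^le(x^0)$ for $k\ge k_l$.

If $d\le\log_2L$, Lemmas 4.1 and 4.2 give $q(L,d)\le d^{-1/2}$. This proves (a), and also (21) in this range. For larger $d$, the upper bound follows from Lemmas 4.1 and 4.3 when $L$ is large. The remaining finitely many $L$ are covered by increasing $C$, since $q(L,d)\le q(L,1)=1$. Statements (b) and (c) follow from (21).

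Every upper bound used only linear cyclic Gauss–Seidel, which proves the last assertion. □

**Remark.** In the range $\log_2L<d=O(\ln^2L)$, the theorem determines the order of $q(L,d)$ but does not in general determine its leading constant.

### 4.3. The Rate, and Symmetric Systems

The factor $r=(2/\pi+o(1))\,q\ln L$ in (17) is also asymptotically best possible for ordered schedules. The schedule used to show this is not a shared memory schedule.

**Proposition 4.5.** *Let $L\ge5$ and $0<r<r_0:=\frac2\pi q\,(\ln(L-2)-1)\le1$. There are a matrix $H$ with $\|H\|\le q$, a starting point, an ordered schedule with bounded delays, and $c>0$, such that $\|x^{k_l}\|\ge c\,r^l$ along a sequence of macro-iterations.*

*Proof.* Let $H=(q/\pi)A_L$ and $x^0=(1,1,0,\dots,0)$. Choose an even $M\ge2$ with $r_0^{1+1/M}\ge r$. Step $k=(m-1)L+i-1$ is the turn of block $i$ in sweep $m\ge1$. Blocks $1$ and $2$ use $s(k)=k$. The other blocks skip their turns in the first $M$ sweeps, and afterwards use $s(k)=k-ML$. This schedule is ordered, and $k_l=l(M+1)L$ defines macro-iterations.

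Put $u^m=(-1)^mx^{mL}$. Since $M$ is even, each update reads

$$u_i^m=\sum_{j<i}|H_{ij}|u_j^{m'}+\sum_{j>i}|H_{ij}|u_j^{m'-1},\tag{22}$$

where $m'=m$ for $i\le2$ and $m'=m-M$ for $i\ge3$. Hence $u^m\ge0$ and $u_1^m,u_2^m>0$ for all $m$. It follows that $u^m>0$ for $m>M$.

Let $z>0$ be a Perron vector of the submatrix of $|H|$ on the indices $3,\dots,L$. By (19), its eigenvalue is at least $r_0$. Put $\theta=r_0^{1/M}\le1$. Choose $c'>0$ such that $u_i^m\ge c'\theta^mz_i$ for $i\ge3$ and $M<m\le2M+1$. For larger $m$, induction and (22) give

$$u_i^m\ge c'\theta^{m-M}r_0z_i=c'\theta^mz_i.$$

Taking $m=l(M+1)$ proves the claim. □

Gauss–Seidel converges on every symmetric positive definite system. With delayed reads, however, symmetry does not raise the asymptotic threshold.

**Proposition 4.6.** *Let $L=2m\ge28$. There is a symmetric $H$ with zero diagonal and $\|H\|\le\pi/(2\ln m-2)<1$ for which (4) fails to converge under some shared memory schedule.*

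*Proof.* Let $S=A_m/\rho(|A_m|)$ and $H=\begin{pmatrix}0&S^T\\S&0\end{pmatrix}$. The norm bound follows from (19). Update the components cyclically with $s(k)=\max\{0,k-m\}$. Successive updates of a component are $2m$ steps apart, so this is a shared memory schedule.

Start with first half $z^{-1}=(1,\dots,1)$ and second half $z^0=0$. Let $z^p$ be the vector written during the $p$-th half sweep, so that $z^1=0$. Let $W_-$ and $W_+$ be the strictly lower and upper triangular parts of $|S|$. For $p\ge2$,

$$z^p=(-1)^p(W_-z^{p-1}-W_+z^{p-3}).$$

Thus $u^p=(-1)^{p(p+1)/2}z^p$ satisfies $u^p=W_-u^{p-1}+W_+u^{p-3}$, and every $u^p$ is nonnegative.

Successively, $u_i^2>0$ for $i<m$, then $u^3_i>0$ for $i>1$, and then $u_i^4>0$ for $i>2$. It follows that $u^5,u^6,u^7$ are positive. Choose $w>0$ with $|S|w=w$ that lies below all three. By induction, $u^p\ge w$ for all $p\ge5$. The vectors $z^p$ and $z^{p+2}$ have opposite signs, so the iteration does not converge. □
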